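# A Self-Exciting Block-Coordinate Primal-Dual Algorithm with Complexity Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many block updates are needed to bring every block residual of a nonexpansive operator below $\varepsilon$. The answer is the $\ell_1$ distance to the nearest approximate fixed point divided by $\varepsilon$, whatever the number of blocks. It is attained by a randomized iteration in which each block shrinks its update towards its initial value and speeds up its own clock as its displacement grows. The iteration has no parameter besides the tolerance, and the lower bound holds for all randomized methods. Under an error bound, a restarted version converges linearly at a cost nearly linear, rather than quadratic, in the error-bound constant. For convex multi-agent problems we obtain a fully distributed version of the TriPD algorithm with unchanged local stepsizes. From a feasible warm start with duality gap $\Gamma$, it restores the optimality conditions of every agent to accuracy $\varepsilon$ with $\tilde O(\Gamma/\varepsilon^2)$ local updates in total. This holds on every graph, without strong convexity or decay of sensitivity.

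## I. Introduction

This paper is concerned with the multi-agent problem

$$
\begin{aligned}
\text{minimize}\quad&\sum_{i=1}^m f_i(x_i)+g_i(x_i)+h_i(L_ix_i)\\
\text{subject to}\quad&A_{ij}x_i+A_{ji}x_j=b_e,\qquad e=(i,j)\in\mathcal E,
\end{aligned}\tag{1}
$$

where all functions are convex, each $f_i$ is smooth, and $\mathcal E$ is the edge set of an undirected graph. Latafat, Freris and Patrinos [1] solve (1) by TriPD-Dist, a primal-dual method whose agents choose their stepsizes locally and wake up at random. Their activation probabilities are fixed in advance, and they leave open how to choose them well.

Fixed probabilities make agents work whether or not their variables need to change. If one of a million agents modifies its cost, the whole network iterates. We ask how much of this work is necessary, and whether the agents can find the right division of it without coordination.

We answer both questions for any fixed-point equation $z=Nz$ in which $z$ has $m$ blocks and $N$ is nonexpansive in a block-diagonal metric. The results and the related literature are described in the next four subsections.

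### A. A New Activation Rule

Let $D_i$ be the distance from the initial value of block $i$ to its value at a fixed point. The table lists numbers of block updates that suffice to make every block residual $O(\varepsilon)$.

| Method | Block updates |
|---|---|
| Uniform sampling, averaged $N$ [1]–[3] | $m\sum_iD_i^2/\varepsilon^2$ |
| The same, with the best fixed probabilities in hindsight | $(\sum_iD_i)^2/\varepsilon^2$ |
| Halpern iteration [4], [5] | $m(\sum_iD_i^2)^{1/2}/\varepsilon$ |
| Algorithm 1, up to logarithms | $\sum_i\min\{D_i/\varepsilon,\ D_i^2/\varepsilon^2\}$ |

The first two rows follow by summing the stochastic Fejér inequality of [1, Sec. III]. The first three also control the Euclidean norm of the residual. Algorithm 1 does so when run with tolerance $\varepsilon/\sqrt m$, at cost $\tilde O(\sqrt m\sum_iD_i/\varepsilon)$. Up to logarithms, this never exceeds the third row.

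Accelerated block methods with fixed probabilities are studied in [6]. For minimization, greedy rules remove the explicit dependence on $m$ because every update decreases the objective [7]. Primal-dual iterations have no such descent property. Their Fejér metric, moreover, contains the inverse probabilities, so it changes whenever the probabilities do. Our main tool is a potential function that pays for these changes.

Several ingredients have precedents. Anchoring goes back to [4], and soft thresholding is used for locality in [8]. Sampling by displacement from a reference point appears in variance reduction for matrix games [9]. The largest displacement so far serves as a proxy for the distance to a solution in [10]. Our regularizer resembles the smoothed entropy of [11].

### B. A Lower Bound

For every prescribed profile $(D_i)$, there are instances on which every randomized method must update each block $i$ on the order of $D_i/\varepsilon$ times (Theorem III.1). The construction combines the chain operator of Park and Ryu [12] with the random rotation technique of [13].

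### C. Linear Convergence

Under a Euclidean error bound with constant $\eta_2$, the argument of [1, Sec. IV] needs on the order of $m\eta_2^2$ block updates to halve the error. With restarts, Algorithm 1 needs $\tilde O(\eta)$, where $\eta\le m\eta_2$ is the error-bound constant between the $\ell_\infty$ and $\ell_1$ norms (Theorem IV.1). The restart times require only an upper bound on $\log\eta$.

### D. Distributed Optimization

For (1), each activation costs one local TriPD step and one message per neighbor (Theorem V.2). The total work is also bounded by the duality gap of the warm start, which is a sum of local terms that vanish at unchanged agents (Theorem VI.1).

Algorithms whose work is independent of the graph size are well developed for graph diffusions. They begin with the push method for PageRank [14], which has recently been accelerated [15]–[17], and they exploit the sign structure of graph Laplacians. Another line of work localizes reoptimization through decay of sensitivity [18], [19], under strong convexity or second-order regularity. To our knowledge, no comparable guarantee was available for general convex problems of the form (1).

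### Notation and Preliminaries

The space $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_m$ is a product of finite-dimensional Euclidean spaces, with

$$\|z\|^2=\sum_i\|z_i\|^2,\qquad \|z\|_1=\sum_i\|z_i\|,\qquad \|z\|_\infty=\max_i\|z_i\|.$$

We write $R=\mathrm{Id}-N$, and $N_iz$, $R_iz$ for the $i$-th blocks of $Nz$, $Rz$. The positive part of $r$ is $r_+$. The symbols $\partial$, $\operatorname{prox}$ and $^*$ denote the subdifferential, proximal mapping and conjugate [20]. The letter $C$ denotes a sufficiently large absolute constant, and $\tilde O(K)$ hides powers of $\log(2+K)$.

## II. A Self-Exciting Block-Coordinate Algorithm

Fix a starting point $z^0$ and tolerances $\varepsilon_i>0$, and let $\underline\varepsilon=\min_i\varepsilon_i$. Define

$$
\mathcal D=\inf\Big\{\sum_i\varepsilon_i\|\xi_i-z_i^0\|\ :\ \|R_i\xi\|\le\varepsilon_i\ \text{ for all } i\Big\},\qquad
\Lambda=1+\log\Big(2+\frac{8\mathcal D}{\underline\varepsilon^2}\Big).\tag{2}
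$$

For a common tolerance $\varepsilon$, the ratio $\mathcal D/\varepsilon^2$ is the $\ell_1$ distance to the nearest $\varepsilon$-approximate fixed point, divided by $\varepsilon$.

**Assumption 1.** The operator $N:\mathcal H\to\mathcal H$ is nonexpansive, and $\mathcal D<\infty$.

Two bounds on $\mathcal D$ will be used.

**Lemma II.1.** Let $N$ be nonexpansive.

(i) If $Nz^\star=z^\star$ and $D_i=\|z_i^\star-z_i^0\|$, then $\mathcal D\le\sum_i\min\{\varepsilon_iD_i,\tfrac12D_i^2\}$.

(ii) We have $\mathcal D\le\Gamma$ whenever

$$\|Nz-z^0\|^2\le\|z-z^0\|^2+2\Gamma\qquad\text{for all }z.\tag{3}$$

*Proof.* See the Appendix.

The algorithm uses the functions

$$
\varphi(r)=3-\frac1{1+\log(1+r)},\qquad \psi(s)=\int_0^{\|s\|}\varphi(r)\,dr .
$$

The function $\varphi$ is increasing and concave, with $\varphi(0)=2$, $\varphi<3$ and $\varphi'\le1$. The mapping $\operatorname{prox}_\psi$ is a soft threshold. It sends $p$ to $0$ if $\|p\|\le2$, and otherwise to $rp/\|p\|$, where $r+\varphi(r)=\|p\|$.

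Block $i$ keeps a *level* $\ell_i$. At the current point $z$, its *candidate* is

$$c_i=\operatorname{prox}_\psi\big((N_iz-z_i^0)/\varepsilon_i\big).\tag{4}$$

Its clock rate $\lambda_i$ and next level $\ell_i^+$ are

$$
\begin{cases}
\lambda_i=\ell_i,\quad \ell_i^+=\ell_i,&\text{if }\|c_i\|\le\ell_i\quad(\text{ordinary update}),\\[2pt]
\lambda_i=\max\{1,\|c_i\|\},\quad \ell_i^+=2\lambda_i,&\text{if }\|c_i\|>\ell_i\quad(\text{raising update}).
\end{cases}\tag{5}
$$

> **Algorithm 1.** Self-exciting block-coordinate iteration
>
> **Inputs:** $z^0$ and $(\varepsilon_i)$. Set $z=z^0$ and all levels to $0$.
>
> Each block $i$ has a Poisson clock whose current rate is $\lambda_i$.
>
> When clock $i$ rings, set $z_i\leftarrow z_i^0+\varepsilon_ic_i$ and $\ell_i\leftarrow\ell_i^+$.

In discrete time, this amounts to selecting block $i$ with probability $\lambda_i/\sum_j\lambda_j$. As in gossip algorithms [21], the clocks avoid computing the denominator. A block whose residual never exceeds $2\varepsilon_i$ is never activated. Like greedy methods, the rule needs the current value of $N_iz$. Section V shows that in a network this requires no additional local steps.

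The rule is designed so that all blocks forget their past at a similar speed. A block at distance $r\varepsilon_i$ from its initial value loses a fraction of about $1/r$ of its displacement to the threshold in each update. Its clock therefore has to ring about $r$ times per unit of time.

The analysis compares the iterates with a regularized fixed point.

**Lemma II.2.** Under Assumption 1, there is a point $z^\circ$ such that

$$s_i^\circ=(z_i^\circ-z_i^0)/\varepsilon_i\quad\text{and}\quad\gamma_i^\circ=-R_iz^\circ/\varepsilon_i\quad\text{satisfy}\quad\gamma_i^\circ\in\partial\psi(s_i^\circ).$$

With $d_i=\|s_i^\circ\|$ and $I=\{i:\|\gamma_i^\circ\|>3/2\}$,

$$\sum_i\varepsilon_i^2d_i+\frac18\sum_{i\in I}\varepsilon_i^2\le4\mathcal D.\tag{6}$$

In particular, $1+\log(2+2d_i)\le\Lambda$ for every $i$.

*Proof.* See the Appendix.

We now construct the potential of one block, omitting its index. Its state is $(s,\ell)$, where $s=(z_i-z_i^0)/\varepsilon_i$. Algorithm 1 maintains

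$$\|s\|\le\ell,\qquad\ell\in\{0\}\cup[2,\infty).\tag{7}$$

Let $\chi(r)=(\varphi(r)-\varphi(d))/(r-d)$, with $\chi(d)=\varphi'(d)$. By concavity, $\chi$ is nonincreasing and $0<\chi\le1$. Set

$$
\Delta(s)=2\chi(\|s\|)\|s-s^\circ\|^2,\qquad q(s)=\|s-s^\circ\|^2+\Delta(s),\qquad
\underline q(\ell)=(1+2\chi(\ell))(d-\ell)_+^2 .
$$

Then $q(s)\ge\underline q(\ell)$ whenever $\|s\|\le\ell$, and $q(0)=\underline q(0)$. The potential is

$$
V(s,\ell)=\frac{q(s)-\underline q(\ell)}{\ell}+G(\ell),\qquad
G(\ell)=\int_\ell^\infty\frac{-3\,\underline q'(r)}{1+r}\,dr,\tag{8}
$$

where the fraction is read as $0$ if $\ell=0$.

The usual Fejér weight, one over the rate, would be infinite for a block that has not yet been activated. In (8), the part of the error that the block cannot yet reach is weighted instead according to the rate at which it will later be reached. This makes the initial potential nearly linear in $d$.

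**Lemma II.3.** Let $(s,\ell)$ satisfy (7). For any $p$, let $c=\operatorname{prox}_\psi p$ and $\gamma=p-c$, and define $\lambda,\ell^+$ by (5). Put $J=0$ for an ordinary update, and $J=\frac12(q(c)-\underline q(2\lambda))\ge0$ for a raising one. Then:

(i) $q(c)+\|\gamma-\gamma^\circ\|^2\le\|p-s^\circ-\gamma^\circ\|^2$;

(ii) $\lambda\,[V(c,\ell^+)-V(s,\ell)]\le q(c)-q(s)-J$;

(iii) $\|s-s^\circ\|^2/\max\{\ell,1+d\}\le V(s,\ell)\le64\Lambda^2\Delta(s)$;

(iv) $V(0,0)\le18\Lambda d$.

*Proof.* See the Appendix.

Our main result follows. Let $n_i(t)$ be the number of updates of block $i$ up to time $t$.

**Theorem II.4.** Under Assumption 1, Algorithm 1 almost surely makes finitely many updates in every bounded time interval, and the following hold.

(i) For all $t\ge0$,

$$\mathbb E\sum_i\varepsilon_i^2\,n_i(t)\le C\,\mathcal D\Lambda\,(1+t).$$

(ii) Almost surely, $z(t)\to z^\circ$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,

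$$\|R_iz(t)\|\le4\varepsilon_i\quad\text{for all }i\text{ and all }\ t\ge t_\delta:=C\Lambda^2\big(\Lambda+\log\tfrac1\delta\big).$$

*Proof.* See the Appendix.

For a common tolerance, the expected number of updates up to time $t_\delta$ is thus

$$O\Big(\frac{\mathcal D}{\varepsilon^2}\,\Lambda^3\big(\Lambda+\log\tfrac1\delta\big)\Big),$$

in which $m$ does not appear. The blocks can stop at a common deadline computed from any upper bound on $\Lambda$. If a global test is available, even that bound is unnecessary.

**Corollary II.5.** Run Algorithm 1 from $z^0$ independently with horizons $1,2,4,\dots$, until a run ends with $\|R_iz\|\le4\varepsilon_i$ for all $i$. The total update counts satisfy $\mathbb E\sum_i\varepsilon_i^2n_i=O(\mathcal D\Lambda^4)$.

*Proof.* See the Appendix.

## III. A Lower Bound

A *block method* is any randomized algorithm that starts at $z^0=0$, observes the whole vector $Nz$ at each iterate, and changes one block per iteration in an arbitrary way. Algorithm 1 is such a method.

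**Theorem III.1.** Let tolerances $\varepsilon_i>0$, integers $k_i\ge0$ and $\delta\in(0,1)$ be given. For sufficiently large block dimensions, there is a random nonexpansive operator $N$ with the following properties.

(i) Every realization has a fixed point with $\|z_i^\star\|\le12\varepsilon_ik_i$, and satisfies (3) with $\Gamma=72\sum_i\varepsilon_i^2k_i$.

(ii) For every block method, with probability at least $1-\delta$, no block $i$ satisfies $\|R_iz\|\le4\varepsilon_i$ before it has been changed $k_i$ times.

On this event, reaching all the tolerances requires $\sum_i\varepsilon_i^2n_i\ge\max\{\mathcal D/12,\ \Gamma/72\}$.

*Proof.* See the Appendix.

Hence Corollary II.5 is optimal up to the factor $\Lambda^4$, even among methods that are told the profile $(k_i)$.

**Remark III.2.** Adaptivity is necessary when the profile is unknown. Any fixed distribution on the blocks gives some block probability at most $1/m$. Placing the only nonzero $k_i$ there forces $\Omega(mk_i)$ activations in expectation, whereas Algorithm 1 uses $\tilde O(k_i)$.

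## IV. Linear Convergence

**Assumption 2.** The operator $N$ is nonexpansive and has a fixed point. There are $\eta,\bar r>0$ such that

$$\min_{z^\star=Nz^\star}\|z-z^\star\|_1\le\eta\|Rz\|_\infty\qquad\text{whenever }\|Rz\|_\infty\le\bar r.$$

A Euclidean error bound with constant $\eta_2$ on this set gives $\eta\le m\eta_2$. The inequality also holds, for some $\eta$ and $\bar r$, whenever $N$ is piecewise affine and has a fixed point. Indeed, the graph of $R^{-1}$ is then a finite union of polyhedra, so $R^{-1}$ is upper Lipschitz at $0$ by Robinson's theorem [22].

**Theorem IV.1.** Let Assumption 2 hold, and let $r>0$ satisfy $\|Rz^0\|_\infty\le r\le\bar r$. Fix $\delta\in(0,1)$ and $\bar\Lambda\ge1+\log(2+64\eta)$. For $k=1,2,\dots$, obtain $z^k$ by running Algorithm 1 from $z^{k-1}$ with common tolerance $2^{-k}r/4$, for the time

$$t_k=C\bar\Lambda^2\big(\bar\Lambda+\log(2k^2/\delta)\big).$$

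With probability at least $1-\delta$, for all $k$,

$$\|Rz^k\|_\infty\le2^{-k}r,\qquad \min_{z^\star=Nz^\star}\|z^k-z^\star\|_1\le2^{-k}\eta r.$$

Given that these inequalities hold at stage $k-1$, stage $k$ makes $O(\eta\bar\Lambda t_k)$ updates in expectation.

*Proof.* See the Appendix.

The iterates are not assumed to be bounded. The region $\|Rz\|_\infty\le\bar r$ can be reached from any point by Theorem II.4.

## V. Distributed Optimization

We return to (1). Sums over $j$ run over the neighbors of agent $i$, and $e=(i,j)$.

**Assumption 3.** For every $i$:

(i) $g_i$ and $h_i$ are proper, closed and convex, and $f_i$ is convex with a $\beta_i$-Lipschitz gradient.

(ii) The node stepsizes $\tau_i,\sigma_i>0$ and the edge stepsizes $\kappa_e>0$ satisfy

$$\frac1{\tau_i}\ge\frac{\beta_i}2+\Big\|\sigma_iL_i^\top L_i+\sum_j\kappa_eA_{ij}^\top A_{ij}\Big\|.\tag{9}$$

Condition (9) is the local stepsize rule of [1, Sec. V], with equality allowed. A *KKT point* is a triple $(x,y,w)$, with one multiplier $w_e$ per edge, that satisfies the edge constraints and

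$$0\in\nabla f_i(x_i)+\partial g_i(x_i)+L_i^\top y_i+\sum_jA_{ij}^\top w_e,\qquad L_ix_i\in\partial h_i^*(y_i).$$

Applying Algorithm 1 directly to TriPD-Dist would make an agent repeat its local step whenever a neighbor moves. To avoid this, we include in each agent's state a stored copy $v_{ij}$ of the message from neighbor $j$. Let $z_i=(x_i,y_i,(w_{ij},v_{ij})_j)$, with

$$\|z_i\|^2=\frac{\|x_i\|^2}{\tau_i}+\frac{\|y_i\|^2}{\sigma_i}+\sum_j\frac{\|w_{ij}\|^2+\frac12\|v_{ij}\|^2}{\kappa_e}.\tag{10}$$

The *local step* computes the following quantities from $z_i$ alone:

$$
\begin{aligned}
a_{ij}&=w_{ij}+\kappa_e\big(A_{ij}x_i-\tfrac12b_e\big),\qquad \bar w_{ij}=\tfrac12(a_{ij}+v_{ij}),\\
\bar y_i&=\operatorname{prox}_{\sigma_ih_i^*}(y_i+\sigma_iL_ix_i),\\
x_i^+&=\operatorname{prox}_{\tau_ig_i}\Big(x_i-\tau_i\nabla f_i(x_i)-\tau_iL_i^\top\bar y_i-\tau_i\sum_jA_{ij}^\top\bar w_{ij}\Big),\\
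y_i^+&=\bar y_i+\sigma_iL_i(x_i^+-x_i),\qquad w_{ij}^+=\bar w_{ij}+\kappa_eA_{ij}(x_i^+-x_i).
\end{aligned}\tag{11}
$$

When $v_{ij}=a_{ji}$, this is the update of [1, Alg. 3]. Define

$$N_iz=\big(x_i^+,\ y_i^+,\ (w_{ij}^+,\,a_{ji})_j\big).\tag{12}$$

**Lemma V.1.** Under Assumption 3, the operator (12) is nonexpansive in the norm (10).

*Proof.* See the Appendix.

The proof treats $a_{ij}$ as a scattering variable in the sense of [23]. Similar edge variables occur in the primal-dual method of multipliers [24].

A triple $(x,y,w)$ is *lifted* to a state $z$ by setting

$$w_{ij}=w_e,\qquad v_{ij}=w_e-\kappa_e\big(A_{ij}x_i-\tfrac12b_e\big).$$

> **Algorithm 2.** Self-exciting TriPD-Dist, at agent $i$
>
> **Inputs:** a tolerance $\varepsilon$ and the lift $z_i^0$ of a starting triple. Set $z_i=z_i^0$ and $\ell_i=0$, compute (11), and send $a_{ij}$ to each neighbor $j$.
>
> After each local step or incoming message, set the clock rate by (4) and (5), using the stored result of (11) and the latest messages $a_{ji}$.
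>
> When the clock rings, set $z_i\leftarrow z_i^0+\varepsilon c_i$ and $\ell_i\leftarrow\ell_i^+$. Then compute (11) and send $a_{ij}$ to each neighbor $j$.
>
> **Current output:** $x_i^+$, $\bar y_i$ and $\hat w_e=\frac12(a_{ij}+a_{ji})$.

As in [1], messages arrive without delay. An incoming message only requires the agent to update one squared norm and solve one scalar equation.

We call the output an *$\varepsilon$-KKT point* if, for every agent and every edge,

$$
\begin{aligned}
\operatorname{dist}\Big(0,\ \nabla f_i(x_i^+)+\partial g_i(x_i^+)+L_i^\top\bar y_i+\sum_jA_{ij}^\top\hat w_e\Big)&\le8\varepsilon/\sqrt{\tau_i},\\
\operatorname{dist}\big(L_ix_i^+,\ \partial h_i^*(\bar y_i)\big)&\le4\varepsilon/\sqrt{\sigma_i},\\
\|A_{ij}x_i^++A_{ji}x_j^+-b_e\|&\le12\varepsilon/\sqrt{\kappa_e}.
\end{aligned}\tag{13}
$$

**Theorem V.2.** Let Assumption 3 hold, and let $(x^\star,y^\star,w^\star)$ be a KKT point. Put

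$$
D_i^2=\frac{\|x_i^\star-x_i^0\|^2}{\tau_i}+\frac{\|y_i^\star-y_i^0\|^2}{\sigma_i}+\sum_j\frac{\|w_e^\star-w_e^0\|^2}{\kappa_e},\qquad
K=\sum_i\min\Big\{\frac{D_i}\varepsilon,\frac{D_i^2}{\varepsilon^2}\Big\}.
$$

For $\delta\in(0,1)$, with probability at least $1-\delta$, the output of Algorithm 2 is an $\varepsilon$-KKT point at all times after $C\log^2(2+K)\log\frac{2+K}\delta$. The expected number of activations in the whole network up to that time is

$$O\Big(K\log^3(2+K)\,\log\frac{2+K}\delta\Big).$$

*Proof.* See the Appendix.

If $f_i$, $g_i$ and $h_i$ are piecewise linear-quadratic, then (12) is piecewise affine [20, Thm. 11.14 and Prop. 12.30]. Theorem IV.1 then applies whenever a KKT point exists.

## VI. Application: Reoptimization

Suppose that the network holds a triple $(x^0,y^0,w^0)$ in which $x^0$ satisfies the edge constraints. Define

$$\zeta_i^0=-\nabla f_i(x_i^0)-L_i^\top y_i^0-\sum_jA_{ij}^\top w_e^0$$

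and

$$
\Gamma_i=\big[g_i(x_i^0)+g_i^*(\zeta_i^0)-\langle\zeta_i^0,x_i^0\rangle\big]+\big[h_i(L_ix_i^0)+h_i^*(y_i^0)-\langle y_i^0,L_ix_i^0\rangle\big].\tag{14}
$$

Both brackets are nonnegative and involve only the data of agent $i$. The sum $\Gamma=\sum_i\Gamma_i$ is the duality gap of the warm start, with $\nabla f_i(x_i^0)$ taken as the dual variable of $f_i$.

**Theorem VI.1.** Let Assumption 3 hold, let $x^0$ satisfy the edge constraints, and let $\Gamma<\infty$. Then the conclusions of Theorem V.2 hold with $K=\Gamma/\varepsilon^2$. Moreover, $N_iz^0=z_i^0$ whenever $\Gamma_i=0$.

*Proof.* See the Appendix.

Consider a network at a KKT point, and let the costs of a set $\mathcal A$ of agents change. Then $\Gamma_i=0$ outside $\mathcal A$, so only the agents in $\mathcal A$ need an initial local step. The initial messages are already known, since $a_{ji}^0=v_{ij}^0$. The definition of the conjugate gives two simple bounds for $i\in\mathcal A$:

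- If $g_i$ changes by a function of oscillation at most $\omega$ on its domain, then $\Gamma_i\le\omega$.
- If $\nabla f_i(x_i^0)$ changes by $p$ and $\operatorname{dom}g_i$ has diameter $B$, then $\Gamma_i\le B\|p\|$.

For example, let one robot in a formation change its reference trajectory, with its bounded state and input constraints included in $g_i$. Then (13) is restored everywhere by $\tilde O(B\|p\|/\varepsilon^2)$ activations. This bound does not depend on the number of robots, the graph, or the conditioning of the problem. It applies even if the exact solution changes at every agent.

## VII. Conclusions

The number of block updates needed for a nonexpansive fixed-point problem is governed, up to logarithms, by the total distance that the blocks must travel. Each block can find its share of the work from its own displacement. For convex multi-agent problems, activation can therefore be selected as locally as the stepsizes, and a bounded local change of cost can be repaired with work independent of the network.

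The bounds concern update counts and agent-wise residuals. They do not bound physical time, since clock rates grow with displacement. It remains open whether the factor $\Lambda^4$ can be removed, and whether agents can stop by a purely local rule, with neither a deadline nor a global test.

## Appendix

In the proofs for Section II we translate the space so that $z^0=0$.

**Proof of Lemma II.1.** Let $\Theta(z)=\sum_i\varepsilon_i\|z_i\|$, and suppose first that $\xi=\operatorname{prox}_\Theta(N\xi)$. Then $\pi=N\xi-\xi$ belongs to $\partial\Theta(\xi)$. Thus $\|\pi_i\|\le\varepsilon_i$ and $\langle\pi,\xi\rangle=\Theta(\xi)$. In particular, $\mathcal D\le\Theta(\xi)$.

In case (i), expanding $\|\xi+\pi-z^\star\|^2\le\|\xi-z^\star\|^2$ gives

$$\Theta(\xi)\le\sum_i\big(\|\pi_i\|D_i-\tfrac12\|\pi_i\|^2\big)\le\sum_i\min\{\varepsilon_iD_i,\tfrac12D_i^2\}.$$

In case (ii), expanding $\|\xi+\pi\|^2\le\|\xi\|^2+2\Gamma$ gives $\Theta(\xi)\le\Gamma$.

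To see that $\xi$ exists, take $\theta\in(0,1)$ and replace $N$ by $\theta N+(1-\theta)z^\star$ in case (i), or by $\theta N$ in case (ii). These contractions satisfy the respective hypotheses. Their compositions with $\operatorname{prox}_\Theta$ have fixed points, which are bounded uniformly in $\theta$ by the estimates above. Any cluster point as $\theta\to1$ can serve as $\xi$. ∎

**Proof of Lemma II.2.** The infimum in (2) is attained at some $\xi$, since the objective is coercive and the feasible set is closed. Let $\Psi(z)=\sum_i\varepsilon_i^2\psi(z_i/\varepsilon_i)$. The required inclusions say that $z^\circ=\operatorname{prox}_\Psi(Nz^\circ)$.

Consider any such point. Nonexpansiveness of $N$ gives $\frac12\|Rz^\circ-R\xi\|^2\le\langle Rz^\circ-R\xi,z^\circ-\xi\rangle$. We also have $\|\gamma_i^\circ\|\le3$, $\langle\gamma_i^\circ,z_i^\circ\rangle\ge2\|z_i^\circ\|$ and $\|R_i\xi\|\le\varepsilon_i$. Therefore

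$$
\frac12\sum_i\|\varepsilon_i\gamma_i^\circ+R_i\xi\|^2\le\sum_i\langle\varepsilon_i\gamma_i^\circ+R_i\xi,\ \xi_i-z_i^\circ\rangle\le4\mathcal D-\sum_i\varepsilon_i\|z_i^\circ\|.
$$

Each $i\in I$ contributes at least $\varepsilon_i^2/8$ to the left side. This proves (6).

For existence, use the contractions $\theta N+(1-\theta)N\xi$, which have the same residual at $\xi$ as $N$. The estimate bounds the corresponding fixed points uniformly, and we take a cluster point as $\theta\to1$. ∎

**Proof of Lemma II.3.**

(i) Let $r=\|c\|$ and

$$\alpha=\varphi(r)-\chi(r)r=\varphi(d)-\chi(r)d.$$

This is the value at $0$ of a secant or tangent line of $\varphi$, so $\alpha\ge\varphi(0)>0$. The vectors $\gamma-\chi(r)c$ and $\gamma^\circ-\chi(r)s^\circ$ are subgradients of $\alpha\|\cdot\|$ at $c$ and $s^\circ$, respectively. This includes the cases $c=0$ and $s^\circ=0$, in which $\alpha=\varphi(0)$. Monotonicity gives

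$$\langle\gamma-\gamma^\circ,c-s^\circ\rangle\ge\chi(r)\|c-s^\circ\|^2.$$

The claim follows by expanding $\|(c-s^\circ)+(\gamma-\gamma^\circ)\|^2$.

For the remaining parts, note that $\underline q(r)=(d-r)^2+2(\varphi(d)-\varphi(r))(d-r)$ when $r\le d$. Together with the last assertion of Lemma II.2, this gives

$$0\le-\underline q'(r)\le6(d-r)_+,\qquad\varphi'(r)\ge\frac1{\Lambda^2(1+r)}\quad\text{for }r\le2d+1.\tag{15}$$

(ii) An ordinary update gives equality. If $\ell=0$, this is because $c=s=0$.

For a raising update, $\lambda\ge\max\{1,\ell\}$. Hence $3\lambda/(1+r)\ge1$ for $r\le2\lambda$, and

$$\lambda\,[G(\ell)-G(2\lambda)]\ge\underline q(\ell)-\underline q(2\lambda).$$

Also, $\lambda$ times the first term of $V(s,\ell)$ is at least $q(s)-\underline q(\ell)$. Both quantities vanish if $\ell=0$. It follows that

$$
\lambda\,[V(c,2\lambda)-V(s,\ell)]\le\tfrac12\big(q(c)-\underline q(2\lambda)\big)-q(s)+\underline q(2\lambda)=q(c)-q(s)-J.
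$$

(iii) For the lower bound, $\underline q'$ vanishes beyond $d$, so $\underline q(\ell)\le(1+d)G(\ell)$. Hence $\|s-s^\circ\|^2\le q(s)\le\max\{\ell,1+d\}\,V(s,\ell)$.

For the upper bound we treat the two terms of $V$ separately. If $\ell\ge d$, then $G(\ell)=0$. Otherwise (15) gives

$$G(\ell)\le18(d-\ell)\int_\ell^d\frac{dr}{1+r}\le18\Lambda^2\chi(\ell)(d-\ell)^2\le9\Lambda^2\Delta(s).\tag{16}$$

For the first term we may assume $\ell\ge2$. Let $M=\max\{\ell,d\}$. By (15),

$$
\chi(\ell)\ge\varphi'(M)\ge\frac1{\Lambda^2(1+M)}\quad\text{if }\ell\le2d+1,\qquad
\chi(\ell)\ge\frac{\varphi(2d+1)-\varphi(d)}\ell\ge\frac{\log2}{\Lambda^2M}\quad\text{otherwise}.
$$

In both cases $\Delta(s)\ge\|s-s^\circ\|^2/(\Lambda^2M)$.

If $d\le2\ell$, the first term of $V$ is at most $3\|s-s^\circ\|^2/\ell\le6\Lambda^2\Delta(s)$.

If $d>2\ell$, then $\|s-s^\circ\|\ge d/2$, so $d\le4\Lambda^2\Delta(s)$. Moreover,

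$$
q(s)-\underline q(\ell)=[q(s)-\underline q(0)]+[\underline q(0)-\underline q(\ell)]\le3\big((d+\ell)^2-d^2\big)+6d\ell\le\tfrac{27}2d\ell.
$$

The first term is then at most $54\Lambda^2\Delta(s)$. Adding (16) proves the claim.

(iv) The first inequality of (16) gives $V(0,0)=G(0)\le18d\log(1+d)\le18\Lambda d$. ∎

**Proof of Theorem II.4.** If $\mathcal D=0$, all rates are zero and $z^\circ=z^0$, so the claims hold. Assume $\mathcal D>0$.

*Step 1: drift.* Let $W=\sum_i\varepsilon_i^2V_i(s_i,\ell_i)$ and $\mu=1/(64\Lambda^2)$. By Lemma II.3(iv) and (6), $W(0)\le72\mathcal D\Lambda$.

Apply Lemma II.3(i) with $p_i=N_iz/\varepsilon_i$. Since $s_i^\circ+\gamma_i^\circ=N_iz^\circ/\varepsilon_i$,

$$
\sum_i\varepsilon_i^2\big(q_i(c_i)+\|\gamma_i-\gamma_i^\circ\|^2\big)\le\|Nz-Nz^\circ\|^2\le\sum_i\varepsilon_i^2\|s_i-s_i^\circ\|^2.
$$

Let $\mathcal L$ be the generator of the jump process, and put $E_i=J_i+\|\gamma_i-\gamma_i^\circ\|^2\ge0$. Parts (ii) and (iii) of the lemma yield

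$$
\mathcal LW\le-\sum_i\varepsilon_i^2\big(\Delta_i(s_i)+E_i\big)\le-\mu W-\sum_i\varepsilon_i^2E_i.\tag{17}
$$

*Step 2: the cost of raising levels.* Call a raising update of block $i$ *free* if $i\in I$ and $\|c_i\|<\max\{1,2d_i\}$. It produces a level of at most $2+4d_i$. Call every other raising update *charged*.

Whenever the pending update of block $i$ is charged, $E_i\ge\lambda_i^2/8$. There are two cases.

- If $\|c_i\|\ge\max\{1,2d_i\}$, then $\lambda_i=\|c_i\|$, $\underline q_i(2\lambda_i)=0$ and $q_i(c_i)\ge\lambda_i^2/4$. Thus $J_i\ge\lambda_i^2/8$.
- Otherwise $i\notin I$, which forces $d_i=0$. Then $0<\|c_i\|<1$, so $\lambda_i=1$ and $\|\gamma_i\|\ge2$. Thus $\|\gamma_i-\gamma_i^\circ\|^2\ge1/4$.

Let $Y(t)$ be the sum of $2\varepsilon_i^2\lambda_i$ over all charged updates up to time $t$. Such an update occurs at rate $\lambda_i$, so $\mathcal LY\le16\sum_i\varepsilon_i^2E_i$. By (17) and (6),

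$$
\mathcal L(16W+Y)\le0,\qquad\sum_i\varepsilon_i^2\ell_i\le Y+\sum_{i\in I}\varepsilon_i^2(2+4d_i)\le Y+64\mathcal D.
$$

*Step 3: nonexplosion and work.* Let $T_H$ be the first time at which a level exceeds $H$. Before $T_H$, the state lies in a compact set by (7), so rates and jumps are bounded. Dynkin's formula gives

$$\mathbb E\sum_i\varepsilon_i^2\ell_i(t\wedge T_H)\le16W(0)+64\mathcal D\le1216\,\mathcal D\Lambda.$$

Hence $\mathbb P(T_H<\infty)\le1216\mathcal D\Lambda/(\underline\varepsilon^2H)$, which tends to $0$ as $H\to\infty$. The levels are therefore almost surely bounded, and the process does not explode. Since levels never decrease, monotone convergence gives

$$\mathbb E\sum_i\varepsilon_i^2\ell_i(\infty)\le1216\,\mathcal D\Lambda.\tag{18}$$

Ordinary updates of block $i$ have intensity at most $\ell_i(t)$. Their expected number up to time $t$ is thus at most $t\,\mathbb E\ell_i(\infty)$. The first raising update produces a level of at least $2$, and each later one at least doubles it. There are consequently at most $\ell_i(\infty)$ raising updates. With (18), this proves (i).

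*Step 4: accuracy.* By (17), stopping at $T_H$ and Fatou's lemma, $e^{\mu t}W(t)$ is a nonnegative supermartingale. Lemma II.3(iii) gives

$$\|z(t)-z^\circ\|^2\le W(t)\,\max_i\max\{\ell_i(\infty),1+d_i\},$$

so $z(t)\to z^\circ$ almost surely.

By (2) and Lemma II.2, $\mathcal D\Lambda\le\underline\varepsilon^2e^{2\Lambda}$ and $1+d_i\le e^\Lambda$. Apply the maximal inequality to $e^{\mu t}W(t)$ and Markov's inequality to (18). With probability at least $1-\delta$,

$$
W(t)\le\frac{144\,\underline\varepsilon^2e^{2\Lambda-\mu t}}\delta\quad\text{for all }t,\qquad\max_i\ell_i(\infty)\le\frac{2432\,e^{2\Lambda}}\delta.
$$

On this event, $\|z(t)-z^\circ\|\le\underline\varepsilon/2$ for all $t\ge t_\delta$, provided that $C$ is large enough. Since $R$ is $2$-Lipschitz and $\|R_iz^\circ\|\le3\varepsilon_i$, claim (ii) follows. ∎

**Proof of Corollary II.5.** Let $k_0$ be the least integer with $2^{k_0}\ge t_{1/4}$, so that $2^{k_0}=O(\Lambda^3)$. For $k\ge k_0$, the run with horizon $2^k$ takes place with probability at most $4^{-(k-k_0)}$. Given that it takes place, a run with horizon $2^k$ has expected weighted cost at most $C\mathcal D\Lambda(1+2^k)$. Summing over $k$ gives $O(\mathcal D\Lambda2^{k_0})$. ∎

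**Proof of Theorem III.1.** The operator acts separately on each block. If $k_i=0$, set $N_i=0$. Otherwise omit the index, and put

$$a=12\varepsilon\sqrt k,\qquad\theta=\frac a{2k},\qquad B=2a\sqrt k.$$

Let $P$ be the projection onto the centered ball of radius $B$ in $\mathbb R^n$, and let $S(r)=\operatorname{sign}(r)(|r|-\theta)_+$. Draw a uniformly random orthonormal family $e_1,\dots,e_k$, independently for each block, and define

$$Nz=ae_1+\sum_{l=1}^{k-1}S\big(\langle e_l,Pz\rangle\big)\,e_{l+1}.\tag{19}$$

This map is nonexpansive, and $\|Nz\|^2\le a^2+\|Pz\|^2\le a^2+\|z\|^2$. The point $\sum_l(a-(l-1)\theta)e_l$ is fixed and has norm at most $a\sqrt k=12\varepsilon k$. This proves (i).

We next show that

$$|\langle e_k,Pz\rangle|\le\theta\quad\Longrightarrow\quad\|Rz\|>4\varepsilon.\tag{20}$$

Let $u=Pz$. The hypothesis gives $\sum_l\langle e_l,Nu-u\rangle\ge a-k\theta=a/2$, so $\|Ru\|^2\ge a^2/(4k)$. If $z\ne u$, then $\|u\|=B$ and $Rz=Ru+\rho u/B$ for some $\rho>0$. In that case

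$$\langle Ru,u/B\rangle\ge B-\sqrt{a^2+B^2}\ge-\frac a{4\sqrt k}.$$

In either case $\|Rz\|^2\ge a^2/(4k)-a^2/(16k)=27\varepsilon^2$, which proves (20).

Now fix a block method. Let $z^{(j)}$ be the value of the block after its $j$-th change, with $z^{(0)}=0$. Consider a modified run in which, for every block, the answer at $z^{(j)}$ with $j<k$ is (19) with the sum restricted to $l\le j$. Later answers are exact.

In this run, $z^{(j)}$ depends on the block's family only through $e_1,\dots,e_j$. Condition on these vectors, the other blocks' families and the method's random seed. For $l>j$, the vector $e_l$ is then uniform on the unit sphere of a subspace of dimension at least $n-k$. By Chebyshev's inequality,

$$\mathbb P\big(|\langle e_l,Pz^{(j)}\rangle|>\theta\big)\le\frac{B^2}{(n-k)\theta^2}.$$

There are finitely many blocks and pairs $j<l\le k$. For large $n$, none of these events occurs with probability at least $1-\delta$. All modified answers are then exact, so the two runs coincide, and (20) applies to every $z^{(j)}$ with $j<k$. This proves (ii). The final assertion follows from (i) and Lemma II.1(i). ∎

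**Proof of Theorem IV.1.** Let $\varepsilon=2^{-k}r/4$, and suppose that $\|Rz^{k-1}\|_\infty\le2^{-(k-1)}r=8\varepsilon$. By Assumption 2, stage $k$ has $\mathcal D/\varepsilon^2\le8\eta$, and hence $\Lambda\le\bar\Lambda$. Apply Theorem II.4 conditionally on $z^{k-1}$. It gives the work bound, and shows that $\|Rz^k\|_\infty\le4\varepsilon$ fails with probability at most $\delta/(2k^2)$. These probabilities sum to less than $\delta$. The distance bound follows from Assumption 2. ∎

**Proof of Lemma V.1.** Evaluate (11) at two states. In this proof each variable denotes the difference of its two values, and the index $i$ is omitted. Let $u=x^+-x$, and let $\pi$ be the difference of the two gradients.

Cocoercivity of $\nabla f$ gives $\beta\langle\pi,x\rangle\ge\|\pi\|^2$, and hence $-2\langle\pi,x^+\rangle\le\frac\beta2\|u\|^2$. Monotonicity of $\partial g$ reads

$$\Big\langle-\frac u\tau-\pi-L^\top\bar y-\sum_jA_j^\top\bar w_j,\ x^+\Big\rangle\ge0.$$

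Since $\|x^+\|^2-\|x\|^2=2\langle u,x^+\rangle-\|u\|^2$, we obtain

$$
\frac{\|x^+\|^2-\|x\|^2}\tau\le\Big(\frac\beta2-\frac1\tau\Big)\|u\|^2-2\langle\bar y,Lx^+\rangle-2\sum_j\langle\bar w_j,A_jx^+\rangle.\tag{21}
$$

Monotonicity of $\partial h^*$ gives $\|\bar y\|^2-\|y\|^2\le2\langle\bar y,\bar y-y\rangle\le2\sigma\langle\bar y,Lx\rangle$. Expanding $y^+=\bar y+\sigma Lu$ then yields

$$\frac{\|y^+\|^2-\|y\|^2}\sigma\le2\langle\bar y,Lx^+\rangle+\sigma\|Lu\|^2.\tag{22}$$

On an edge, $w_j=a_j-\kappa_eA_jx$ and $\bar w_j=\frac12(a_j+v_j)$. Therefore

$$\|\bar w_j\|^2-\|w_j\|^2\le2\langle\bar w_j,\bar w_j-w_j\rangle=\tfrac12\big(\|v_j\|^2-\|a_j\|^2\big)+2\kappa_e\langle\bar w_j,A_jx\rangle.$$

Expanding $w_j^+=\bar w_j+\kappa_eA_ju$ gives

$$
\frac{\|w_j^+\|^2+\frac12\|a_j\|^2-\|w_j\|^2-\frac12\|v_j\|^2}{\kappa_e}\le2\langle\bar w_j,A_jx^+\rangle+\kappa_e\|A_ju\|^2.\tag{23}
$$

Add (21), (22) and all instances of (23). The inner products cancel, and the terms in $u$ have a nonpositive sum by (9). Finally, sum over the agents. Each message $a_{ij}$ occurs exactly once in (12), in block $j$, where it has the same weight $1/(2\kappa_e)$. This proves nonexpansiveness. ∎

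**Proof of Theorem V.2.** Let $z^\star$ be the lift of the KKT point. At $z^\star$ we have $\bar w_{ij}=w_e^\star$, and the edge constraints give $v_{ij}=a_{ji}$. The remaining KKT conditions then show that $Nz^\star=z^\star$. Next,

$$\tfrac12\|v_{ij}^\star-v_{ij}^0\|^2\le\|w_e^\star-w_e^0\|^2+\kappa_e^2\|A_{ij}(x_i^\star-x_i^0)\|^2.$$

With (9), this gives $\|z_i^\star-z_i^0\|^2\le2D_i^2$. Lemma II.1(i) yields $\mathcal D/\varepsilon^2\le\sqrt2K$. By Lemma V.1 and Theorem II.4, it remains to show that $\rho:=\|Rz\|_\infty\le4\varepsilon$ implies (13).

Put $o_{ij}=\hat w_e-\bar w_{ij}=\frac12(a_{ji}-v_{ij})$. By (10), $\sum_j\|o_{ij}\|^2/\kappa_e\le\rho^2/2$. The set in the first line of (13) contains

$$
\frac{(x_i-\tau_i\nabla f_i(x_i))-(x_i^+-\tau_i\nabla f_i(x_i^+))}{\tau_i}+\sum_jA_{ij}^\top o_{ij}.
$$

The map $\mathrm{Id}-\tau_i\nabla f_i$ is nonexpansive because $\tau_i\beta_i\le2$. The first term therefore has norm at most $\rho/\sqrt{\tau_i}$. By (9) and the Cauchy–Schwarz inequality, so does the second.

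The second line of (13) follows from $L_ix_i^++(y_i-y_i^+)/\sigma_i\in\partial h_i^*(\bar y_i)$.

For the third line, (11) gives

$$\kappa_e(A_{ij}x_i^++A_{ji}x_j^+-b_e)=(w_{ij}^+-w_{ij}+o_{ij})+(w_{ji}^+-w_{ji}+o_{ji}).$$

Since $\|w_{ij}^+-w_{ij}\|^2+2\|o_{ij}\|^2\le\kappa_e\rho^2$, each parenthesis has norm at most $\sqrt{3\kappa_e/2}\,\rho$. The edge violation is thus at most $3\rho/\sqrt{\kappa_e}$. ∎

**Proof of Theorem VI.1.** Repeat the proof of Lemma V.1 with an arbitrary first state $z$ and the second state $z^0$. At $z^0$, use in place of the computed values

$$x_i^+=x_i^0,\qquad\bar y_i=y_i^+=y_i^0,\qquad\bar w_{ij}=w_{ij}^+=w_e^0.$$

These values satisfy every relation in (11) except possibly the two proximal ones. Feasibility of $x^0$ also gives $a_{ji}^0=v_{ij}^0$. Only the two monotonicity inequalities therefore need to be changed.

For $\zeta\in\partial g_i(x_i^+)$, the subgradient and Fenchel–Young inequalities give

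$$\langle\zeta-\zeta_i^0,\ x_i^+-x_i^0\rangle\ge-\big[g_i(x_i^0)+g_i^*(\zeta_i^0)-\langle\zeta_i^0,x_i^0\rangle\big].$$

The same argument for $h_i^*$, with the reference pair $(y_i^0,L_ix_i^0)$, produces the second bracket of (14). The right sides of (21) and (22) thus increase by $2\Gamma_i$ in total. Summing over the agents gives (3).

Lemma II.1(ii) now yields $\mathcal D\le\Gamma$, and we conclude as in the proof of Theorem V.2. If $\Gamma_i=0$, both proximal relations hold at $z_i^0$ as well, so $N_iz^0=z_i^0$. ∎
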